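# The complexity of the general capacity problem in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations of the data a randomized algorithm needs to solve the general capacity problem to accuracy $\varepsilon$, for normalized Lipschitz data on any two compact metric spaces. The answer is an explicit expression in the packing numbers of the spaces. It is sharp up to logarithmic factors, an arbitrarily small power of $\varepsilon$, and a constant rescaling of $\varepsilon$. The lower bound holds even when only the optimal value is wanted.

*2020 Mathematics Subject Classification:* 90C48, 90C60, 91A05, 68Q17.

*Keywords and phrases:* General capacity problem; Zero-sum games; Query complexity; Multilevel Monte Carlo.

## 1 Introduction

Let $X$ and $Y$ be metric spaces, and let $f:Y\to\mathbb R$, $g:X\to\mathbb R$ and $\varphi:X\times Y\to\mathbb R$ be nonnegative Borel functions. The *general capacity* (GC) problem is the linear program

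$$(1.1)\qquad \mathbf{GC}\quad\text{minimize}\quad \langle\mu,f\rangle:=\int_Y f\,d\mu$$

$$(1.2)\qquad \text{subject to:}\quad \int_Y\varphi(x,y)\,\mu(dy)\ge g(x)\quad\forall x\in X,\qquad \mu\ge0 .$$

Gabriel [10] gave conditions under which the minimum is attained. Here we ask how much information about $f$, $g$ and $\varphi$ is needed to compute it.

The problem comes from potential theory and is one of the basic examples of infinite linear programming [3]. Algorithms for it appear in [2, 16], and [10] points to the approximation by finite linear programs developed in [15]. Mirror methods for related games on spaces of measures are analyzed in [9, 17]. These works study particular methods, whereas we compare all algorithms that evaluate the data at points.

Suppose, for example, that both spaces have box dimension $d$ and that the data are Lipschitz and normalized as in Assumption 2.1. A discretization with error $\varepsilon$ has about $\varepsilon^{-2d}$ coefficients, and no deterministic method has a better exponent. We show that the optimal exponent for randomized methods is

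$$\max\Big\{d,\ \frac{4d}{d+2}\Big\}.$$

On the unit interval it is $4/3$. For $d\ge2$ it is the same as for minimizing a single Lipschitz function on $Y$. Theorem 2.2 gives the corresponding result for arbitrary compact metric spaces.

The algorithm combines the sampling method of Grigoriadis and Khachiyan [11] with the multilevel idea of Heinrich [12], using randomly selected levels as in [4, 19]. The exponents are those found by Heinrich and Sindambiwe [13] for parametric integration, that is, for evaluating the left side of (1.2) with $\mu$ equal to Lebesgue measure.

The main work is to prove that the optimal value, a single number, is no easier to compute. For an $n\times m$ game with entries in $[-1,1]$ and $n\ge m$, we show that estimating the value requires $n\min\{m,\varepsilon^{-2}\}^{1-o(1)}$ entries, up to a constant factor. Thus the bound $O(n\varepsilon^{-2}\log n)$ of [11] is nearly optimal whenever it improves on reading the whole matrix. Lower bounds of this form are known for Euclidean margin problems [8]; we know of none for the value of a game with bounded entries.

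The proof encodes in the value an iterated correlation of the kind introduced by Aaronson and Ambainis [1] and Tal [21]. Optimal query bounds for such correlations are due to [5, 20]. We use a smoothed variant of Tal's distribution, for which a short direct argument is available.

## 2 Complexity of GC

Fix a constant $\kappa\ge4$. We shall work under the following hypotheses.

**Assumption 2.1** (a) *$X$ and $Y$ are compact and have diameter at most $1$.*

(b) *$0\le\varphi\le1$ and $1/\kappa\le f,g\le1$. The functions $f$, $g$, $\varphi(x,\cdot)$ and $\varphi(\cdot,y)$ are $1$-Lipschitz.*

(c) *Some feasible $\mu$ satisfies $\langle\mu,f\rangle\le\kappa$.*

Other Lipschitz constants and Hölder conditions are covered by replacing a metric $d$ with $\min\{1,Ld^\alpha\}$. By [10, Theorem 2.2], GC is solvable. We write $\min(\mathrm{GC})$ for its value.

An *evaluation* returns $\varphi(x,y)$, $g(x)$ and $f(y)$ at one pair $(x,y)$, which may depend on earlier answers. The spaces are known in advance. Let $\mathcal R(\varepsilon)$ be the least number of evaluations with which a randomized algorithm can find $\min(\mathrm{GC})$ to within $\varepsilon$, with probability at least $2/3$, for all data satisfying Assumption 2.1. Define $\mathcal D(\varepsilon)$ in the same way for deterministic algorithms.

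Let $N_X(\delta)$ be the largest number of points of $X$ with mutual distances greater than $\delta$, and define $N_Y(\delta)$ similarly. Put $N^+=\max\{N_X,N_Y\}$, $N^-=\min\{N_X,N_Y\}$ and

$$(2.1)\qquad K(\varepsilon):=\sup_{\varepsilon\le\delta\le1}\ N^+(\delta)\,\min\Big\{N^-(\delta),\ \frac{\delta^2}{\varepsilon^2}\Big\}.$$

**Theorem 2.2** *Under Assumption 2.1 the following statements hold for $0<\varepsilon\le1/100$, with positive constants $c,C$ depending only on $\kappa$.*

(a) *A randomized algorithm using at most*

$$(2.2)\qquad C\,K(c\varepsilon)\,\log\big(2K(c\varepsilon)\big)\,\log^2(1/\varepsilon)$$

*evaluations returns, with probability at least $2/3$, a finitely supported feasible measure $\mu$ and its cost, with $\langle\mu,f\rangle\le\min(\mathrm{GC})+\varepsilon$. In particular, (2.2) bounds $\mathcal R(\varepsilon)$.*

(b) *For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, such that*

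$$\mathcal R(\varepsilon)\ge c_\eta\,\varepsilon^{\eta}\,K(100\varepsilon).$$

(c) *For deterministic algorithms,*

$$\tfrac1{16}N_X(100\varepsilon)N_Y(100\varepsilon)\le\mathcal D(\varepsilon)\le N_X(c\varepsilon)N_Y(c\varepsilon).$$

*Both lower bounds hold already for $f=g=1$.*

For $d_1\ge d_2\ge0$, let

$$\gamma(d_1,d_2):=\begin{cases}d_1,& d_1\ge2,\\[2pt] \dfrac{2(d_1+d_2)}{2+d_2},& d_1<2.\end{cases}$$

**Corollary 2.3** (a) *Suppose that Assumption 2.1 holds and that the two spaces have finite box dimensions $d_1\ge d_2$. Then, as $\varepsilon\to0$,*

$$\mathcal R(\varepsilon)=\varepsilon^{-\gamma(d_1,d_2)+o(1)},\qquad \mathcal D(\varepsilon)=\varepsilon^{-d_1-d_2+o(1)}.$$

*If $d_1\ge2$, the algorithm also needs only $\varepsilon^{-d_1+o(1)}$ real operations, once a hierarchy of nets, independent of the data, has been built for each space.*

(b) *Let the spaces be unit cubes of dimensions $D_1\ge D_2$, and let $r$ be a positive integer. In Assumption 2.1, replace the Lipschitz condition by the requirement that the data have continuous partial derivatives of orders $1,\dots,r$ bounded by $1$. Then $\mathcal R(\varepsilon)=\varepsilon^{-\gamma(D_1/r,\,D_2/r)+o(1)}$.*

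For $d_1<2$ we make no claim that the running time is optimal. The proofs are given in Section 5, after the necessary results on finite games.

## 3 Multilevel solution of matrix games

For a function $a(x,y)$, we write $a(p,y)$, $a(x,q)$ and $a(p,q)$ for its averages with respect to probability measures $p$ and $q$.

**Lemma 3.1** *Let $X'$ and $Y'$ be finite sets, and let $a=\sum_{\ell=0}^La_\ell$ on $X'\times Y'$, where $|a_\ell|\le2^{-\ell}$. Put*

$$\theta=2^{-L},\qquad n=2|X'||Y'|,\qquad T=\lceil(L+1)\theta^{-2}\log n\rceil .$$

*There is a randomized procedure which inspects, in expectation, at most $4^{-\ell}T$ rows and as many columns of each $a_\ell$. It returns probability vectors $\bar p,\bar q$ and a number $\hat v$ such that*

$$(3.1)\qquad \mathbb E\Big[\max_ya(\bar p,y)-\min_xa(x,\bar q)+\big|\hat v-\min_xa(x,\bar q)\big|\Big]\le23\,\theta .$$

*Proof.* Let $\tau=\theta/(4(L+1))$, and start with $G=0$ on $X'$ and $H=0$ on $Y'$. In round $t=1,\dots,T$, draw independently a point $x_t$ from $p\propto e^{-\tau G}$, a point $y_t$ from $q\propto e^{\tau H}$, and Bernoulli variables $\beta_\ell$ with means $4^{-\ell}$. Then add to $G$ and $H$ the increments

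$$\Delta G(x)=\sum_\ell\beta_\ell4^\ell a_\ell(x,y_t),\qquad \Delta H(y)=\sum_\ell\beta_\ell4^\ell a_\ell(x_t,y).$$

At the end let $\bar p,\bar q$ be the empirical distributions of the $x_t$ and the $y_t$, and let $\hat v=\min G/T$. Level $\ell$ is inspected only when $\beta_\ell=1$, which gives the stated cost.

The increments are bounded by $2/\theta$. Given the past and $(x_t,y_t)$, their means are $a(x,y_t)$ and $a(x_t,y)$, and their second moments are at most $4+(L+1)\le5(L+1)$.

Apply the inequality $e^z\le1+z+z^2$, valid for $|z|\le1$, to the potential

$$\log\sum_xe^{-\tau G(x)}+\log\sum_ye^{\tau H(y)} .$$

The expected first order terms are $-\tau a(p,q)$ and $\tau a(p,q)$, and they cancel. So the expected increase in one round is at most $10(L+1)\tau^2$. Hence, at the end,

$$\mathbb E\,\frac{\max H-\min G}T\le\frac{\log n}{\tau T}+10(L+1)\tau\le6.5\,\theta .$$

The same inequality, applied to the martingale differences $\Delta G(x)-a(x,y_t)$, gives

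$$\mathbb E\exp\big(\pm\tau[G(x)-Ta(x,\bar q)]\big)\le\exp\big(5(L+1)\tau^2T\big).$$

Summing over $x$ and the two signs and using Jensen's inequality, we get $\mathbb E\max_x|G(x)/T-a(x,\bar q)|\le5.25\,\theta$. The same bound holds for $H(y)/T-a(\bar p,y)$. The left side of (3.1) is therefore at most $(6.5+3\cdot5.25)\theta$. ■

## 4 Hardness of matrix games

For $A\in[-1,1]^{n\times m}$, let $\operatorname{val}(A)=\min_\lambda\max_i(A\lambda)_i$, where $\lambda$ ranges over probability vectors. Let $Q(n,m,\varepsilon)$ be the least number of entries with which a randomized algorithm can find $\operatorname{val}(A)$ to within $\varepsilon$, with probability at least $2/3$, for every such $A$. Since $\operatorname{val}(-A^{\mathsf T})=-\operatorname{val}(A)$, this number is symmetric in $n$ and $m$.

**Theorem 4.1** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for $n\ge m\ge1$ and $0<\varepsilon\le1/4$,*

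$$Q(n,m,\varepsilon)\ge c_\eta\,n\,\min\{m,\varepsilon^{-2}\}^{1-\eta}.$$

We first construct a function $F$ of about $k$ signs that cannot be estimated from $k^{1-\sigma}$ of them. We then hide each sign in a large block of a matrix whose value is $F$.

Throughout the construction, $\sigma=\eta/11$, $h=\lceil2/\sigma\rceil$, and $k$ is a large power of $4$. Constants may depend on $\sigma$, and $o(1)$ refers to $k\to\infty$. Norms are Euclidean or operator norms unless indicated otherwise. Let $P$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, that is, a normalized Hadamard matrix.

**Lemma 4.2** *There is an orthogonal $k\times k$ matrix $U$ such that all entries of $U$ and $UP$ are $O(\sqrt{\log k/k})$, and every principal submatrix $U_I$ satisfies $\|U_I\|\le C\sqrt{|I|\log k/k}$.*

*Proof.* Draw $U$ from Haar measure. For fixed unit vectors $v,w$ we have $\mathbb P(|\langle Uv,w\rangle|>t)\le2e^{-kt^2/2}$, which gives the bounds on the entries. The norm of $U_I$ is at most twice the maximum of $|\langle Uv,w\rangle|$ over a $1/4$-net of the unit sphere of $\mathbb R^I$, and such a net needs at most $9^{|I|}$ points. For each size $j=|I|$, take a union bound over the at most $k^j9^{2j}$ triples $(I,v,w)$. ■

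The next lemma is an elementary form of the decay of correlations for convex potentials; compare [14]. We use the following consequence of the Brascamp–Lieb inequality [7]. If a probability density is proportional to $e^{-V}$ and $\nabla^2V\succeq\frac12\mathrm{Id}$, then

$$(4.1)\qquad|\operatorname{Cov}(\psi,\chi)|\le2\operatorname{Lip}(\psi)\operatorname{Lip}(\chi).$$

**Lemma 4.3** *Let the random vectors $w_0,\dots,w_h$ have joint density proportional to $e^{-V}$, where*

$$V=\sum_{i=0}^hV_i(w_i)+\sum_{i=1}^h\langle w_{i-1},J_iw_i\rangle$$

*is smooth, $\nabla^2V\succeq\frac12\mathrm{Id}$, and $\|J_i\|\le\vartheta$. Then, for Lipschitz functions $\psi$ and $\chi$,*

$$|\operatorname{Cov}(\psi(w_0),\chi(w_h))|\le2(2\vartheta)^h\operatorname{Lip}(\psi)\operatorname{Lip}(\chi).$$

*Proof.* The vectors form a Markov chain. Thus $\psi_i(w_i):=\mathbb E[\psi(w_0)\mid w_i]$ equals $\mathbb E[\psi_{i-1}(w_{i-1})\mid w_i]$. Its derivative in a unit direction $e$ is

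$$-\operatorname{Cov}\big(\psi_{i-1}(w_{i-1}),\langle w_{i-1},J_ie\rangle\mid w_i\big).$$

The conditional law of $(w_0,\dots,w_{i-1})$ satisfies the hypothesis of (4.1). Hence $\operatorname{Lip}(\psi_i)\le2\vartheta\operatorname{Lip}(\psi_{i-1})$. Finally, apply (4.1) to $\psi_h(w_h)$ and $\chi(w_h)$. ■

For $\xi=(\xi_0,\dots,\xi_h)$ with $\xi_i\in\{\pm1\}^k$, define recursively

$$(4.2)\qquad v_0^*=\mathbf 1,\qquad z_i^*=\xi_i\circ v_i^*,\qquad v_{i+1}^*=Uz_i^*,\qquad F(\xi)=\frac1k\sum_{u=1}^kz_h^*(u),$$

where $\circ$ is the coordinatewise product. All these vectors have norm $\sqrt k$, so $|F|\le1$.

We next define two laws $\mathbb P_b$, $b=\pm1$, for $\xi$. Take independent standard Gaussian vectors $s_1,\dots,s_h$ in $\mathbb R^k$, and put $t_i=Us_i$. Given these vectors, let the signs $\xi_i(u)$ be independent, with means

$$\tfrac15\sin s_1(u)\ \ (i=0),\qquad \tfrac15\sin t_i(u)\sin s_{i+1}(u)\ \ (0<i<h),\qquad \tfrac b5\sin t_h(u)\ \ (i=h).$$

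**Lemma 4.4** *Let $\rho=5^{-h-1}e^{-h}$ and $B=\log^2k$.*

(a) *$b\,\mathbb E_bF\ge\rho$.*

(b) *Under either law, $\max_{i\le h}\|v_i^*\|_\infty\le B/2$ with probability $1-o(1)$.*

(c) *If a randomized algorithm reads at most $k^{1-\sigma}$ signs of $\xi$ and returns a number in $[-1,1]$, its expected outputs under the two laws differ by $o(1)$, uniformly in the algorithm.*

*Proof.* (a) Standard Gaussian variables $s,t$ with correlation $\alpha$ satisfy $\mathbb E\sin s\sin t=e^{-1}\sinh\alpha$. Expanding $F$ therefore gives

$$b\,\mathbb E_bF=\frac\rho k\sum_{u_0,\dots,u_h}\ \prod_{i=1}^hU_{u_iu_{i-1}}\sinh U_{u_iu_{i-1}} .$$

This is at least $\rho$, because $\alpha\sinh\alpha\ge\alpha^2$ and $U$ is orthogonal.

(b) For $i<h$, the vector $s_{i+1}$ is independent of $s_1,\dots,s_i,\xi_0,\dots,\xi_{i-1}$. Integrating it out shows that $\xi_0,\dots,\xi_{h-1}$ consist of independent uniform signs. Given $\xi_0,\dots,\xi_{i-1}$, each coordinate of $v^*_{i+1}$ is thus a sum of independent signs with coefficients whose squares add up to $O(\log k)$. Hoeffding's inequality and a union bound give (b).

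(c) Fix a set $I$ of at most $k^{1-\sigma}$ indices, and signs $\zeta_i(u)$ for $0\le i\le h$ and $u\in I$. The $\mathbb P_b$-probability that $\xi$ agrees with $\zeta$ is $2^{-(h+1)|I|}Z(1,b)$, where

$$Z(\alpha,\beta)=\mathbb E\prod_{u\in I}\Big(1+\tfrac\alpha5\zeta_0\sin s_1\Big)\Big(1+\tfrac\beta5\zeta_h\sin t_h\Big)\prod_{i=1}^{h-1}\Big(1+\tfrac15\zeta_i\sin t_i\sin s_{i+1}\Big)$$

and every vector is evaluated at $u$. Changing the sign of all the Gaussian vectors shows that $Z(0,1)=Z(0,-1)$. Hence

$$(4.3)\qquad\log\frac{Z(1,1)}{Z(1,-1)}=\int_0^1\!\!\int_{-1}^1\partial_\alpha\partial_\beta\log Z\;d\beta\,d\alpha .$$

Restrict all vectors to $I$, and group them as $w_0=s_1$, $w_i=(t_i,s_{i+1})$ for $0<i<h$, and $w_h=t_h$. Tilt their Gaussian law by the product that defines $Z$. The integrand in (4.3) is the covariance, under this tilted law, of

$$\psi(w_0)=\sum_{u\in I}\frac{\zeta_0\sin s_1}{5+\alpha\zeta_0\sin s_1}\qquad\text{and}\qquad\chi(w_h)=\sum_{u\in I}\frac{\zeta_h\sin t_h}{5+\beta\zeta_h\sin t_h}.$$

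Both functions have Lipschitz constant at most $\frac5{16}\sqrt{|I|}$.

We check the hypotheses of Lemma 4.3. By Lemma 4.2, $\|U_I\|\le1/3$ for large $k$. Before tilting, the pairs $(s_i,t_i)$ are independent, with covariance matrix

$$\Sigma=\begin{pmatrix}\mathrm{Id}&U_I^{\mathsf T}\\U_I&\mathrm{Id}\end{pmatrix},\qquad \Sigma^{-1}\succeq\tfrac34\mathrm{Id},\qquad\|\Sigma^{-1}-\mathrm{Id}\|\le2\|U_I\| .$$

The tilting factors involve disjoint sets of coordinates, and each lies within one block $w_i$. The Hessians of $\sin s$ and $\sin s\sin t$ have norm at most $1$. So the negative logarithm of each factor has Hessian at least $-\frac14\mathrm{Id}$. Thus Lemma 4.3 applies with $\vartheta=2\|U_I\|$, and (4.3) is bounded in absolute value by

$$|I|\,(4\|U_I\|)^h\le k^{1-\sigma}\big(Ck^{-\sigma/2}\sqrt{\log k}\big)^h=o(1).$$

Now fix the internal randomness of the algorithm. Each possible sequence of answers is a disjoint union of events of the type just considered. Its probabilities under the two laws therefore have ratio $1+o(1)$, uniformly. This proves (c). ■

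We now hide the signs. Let $M\ge1$ be an integer. To each pair $(i,u)$ attach a *group* of $M$ *strings* $e_{iuj}\in\{\pm1\}^k$, $1\le j\le M$. One string in each group, chosen uniformly, is *marked*. Given $\xi$ and the marks, the strings are independent and uniformly distributed subject to

$$(4.4)\qquad\langle e_{iuj},\mathbf 1\rangle=\begin{cases}\sqrt k\,\xi_i(u)&\text{if the string is marked,}\\0&\text{otherwise.}\end{cases}$$

This is a variant of the gap majority encoding; compare [6].

**Lemma 4.5** *One can associate with the strings a matrix $A$, with $(2h+3)k$ columns and at most $(4h+6)kM$ rows, such that for large $k$:*

(a) *each entry is a known function of at most one symbol of one string, and has absolute value at most $k^{1/2+\sigma}$;*

(b) *under either law, $\operatorname{val}(A)=F(\xi)$ with probability $1-o(1)$, uniformly in $M$.*

*Proof.* Write a probability vector on the columns as $\lambda=(\lambda^0,\lambda^+,\lambda^-)$, with $\lambda^0\in\mathbb R^k$ and $\lambda^\pm\in\mathbb R^{(h+1)k}$. Define the following affine functions of $\lambda$:

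$$w=2k\lambda^0,\qquad(\omega_0,\dots,\omega_h)=2(h+1)k\,(\lambda^+-\lambda^-),$$

$$z_i=P\omega_i,\qquad v_0=\mathbf 1,\qquad v_{i+1}=Uz_i,\qquad\tilde\xi_{iuj}=\frac{\langle e_{iuj},w\rangle}{\sqrt k},\qquad\Phi=\frac1k\sum_uz_h(u).$$

Let $\mathcal C$ be the family of affine functions

$$(4.5)\qquad\pm\big(P(w-\mathbf 1)\big)(u),$$

$$(4.6)\qquad\pm\big(z_i(u)-\iota\,v_i(u)\big)-B\big(1-\iota\,\tilde\xi_{iuj}\big),$$

for all $i,u,j$ and $\iota=\pm1$. The functions (4.6) express multiplication by a sign through linear inequalities, as in [18].

Put $\Lambda=2(h+1)B^2$. The matrix $A$ has one row for each $\Gamma\in\mathcal C$, listing the values of $\Phi+\Lambda\Gamma$ at the vertices of the simplex. Thus

$$\operatorname{val}(A)=\min_\lambda\,[\Phi(\lambda)+\Lambda\tau(\lambda)],\qquad\tau(\lambda):=\max_{\Gamma\in\mathcal C}\Gamma(\lambda)\ge0 .$$

At a vertex, $w$ has at most one nonzero coordinate, so an entry depends on at most one symbol. By Lemma 4.2, the entries are $O(B^3\sqrt k)$. This proves (a).

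Let $R_i$ be the $k\times k$ matrix whose rows are the marked strings of the groups $(i,u)$, $1\le u\le k$. For a matrix of independent uniform signs, a net argument bounds the probability that its norm exceeds $B\sqrt k$ by $2\cdot9^{2k}e^{-B^2k/8}$. Given $\xi$, the law of $R_i$ is obtained from that law by conditioning on an event of probability at least $k^{-k}$. Hence, with probability $1-o(1)$, we have $\|R_i\|\le B\sqrt k$ for all $i$, and the bound in Lemma 4.4(b) holds. Assume both.

Since $\|P^{\mathsf T}z_i^*\|_1\le k$, some $\lambda$ gives $w=\mathbf 1$ and $z_i=z_i^*$ for all $i$. Any unused mass can be split equally between corresponding coordinates of $\lambda^+$ and $\lambda^-$. At this $\lambda$, all the functions (4.5) and (4.6) are nonpositive, by (4.4) and the bound on $v_i^*$. Therefore $\operatorname{val}(A)\le F(\xi)$.

Conversely, take any $\lambda$ and write $\tau=\tau(\lambda)$. From (4.5) we get $\|w-\mathbf 1\|\le\sqrt k\,\tau$. So the vector $\tilde\xi_i=R_iw/\sqrt k$ satisfies $\|\tilde\xi_i-\xi_i\|\le B\sqrt k\,\tau$. Using (4.6) for the marked string with $\iota=\xi_i(u)$, we obtain

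$$|z_i(u)-\xi_i(u)v_i(u)|\le\tau+B\,|\tilde\xi_i(u)-\xi_i(u)| .$$

Hence $\|z_i-\xi_i\circ v_i\|\le2B^2\sqrt k\,\tau$. The maps in (4.2) are isometries, so these errors add, and $\|z_h-z_h^*\|\le\Lambda\sqrt k\,\tau$. It follows that $\Phi(\lambda)\ge F(\xi)-\Lambda\tau$. Thus $\operatorname{val}(A)\ge F(\xi)$. ■

**Lemma 4.6** *If a randomized algorithm reads at most $Mk^{2-8\sigma}$ symbols of the strings and returns a number in $[-1,1]$, its expected outputs under the two laws differ by $o(1)$, uniformly in $M$ and in the algorithm.*

*Proof.* We simulate the algorithm while reading few signs of $\xi$. The symbols of a string are exchangeable. We may therefore answer successive requests for new positions in a string by reading that string from left to right.

Let $t=\lfloor k^{1-4\sigma}\rfloor$, which is at most $k/4$ for large $k$. Let $\mathcal L_0$ and $\mathcal L_\pm$ be the laws of the first $t$ symbols when the sum is $0$ and $\pm\sqrt k$. Given the preceding symbols, the probability of $+1$ under $\mathcal L_0$ lies in $[1/3,2/3]$. Under $\mathcal L_\pm$ it differs from this by at most $2/(3\sqrt k)$. The relative entropy of $\mathcal L_\pm$ with respect to $\mathcal L_0$ is therefore at most $2t/k$. By Pinsker's inequality, the three laws can be coupled so that the three prefixes coincide except with probability $2k^{-2\sigma}$.

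For each group, independently and without looking at $\xi$, the simulator draws the mark, the unmarked strings, and three coupled prefixes. If the prefixes differ, it reads $\xi_i(u)$ and uses the appropriate one. Otherwise it uses the common prefix, and reads $\xi_i(u)$ only if a $(t+1)$st symbol of the marked string is requested. Later symbols are drawn from the correct conditional law. This simulation is exact.

Say that a string becomes *deep* when its $(t+1)$st symbol is requested. The simulator reads $\xi_i(u)$ only in the following three cases.

1. *The prefixes differ.* This has probability at most $2k^{-2\sigma}$.

2. *The group contains more than $k^{-2\sigma}M$ deep strings.* The number of such groups is at most $Mk^{2-8\sigma}/(k^{-2\sigma}M\,k^{1-4\sigma})=k^{1-2\sigma}$.

3. *The prefixes coincide, and the marked string is among the first $\lfloor k^{-2\sigma}M\rfloor$ strings of its group to become deep.* Replace this marked string by a uniform string of sum zero that begins with the $\mathcal L_0$ prefix. When the prefixes coincide, the run is unchanged until the string becomes deep. The modified run is independent of the position of the mark. So this case has probability at most $k^{-2\sigma}$.

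The expected number of signs read is therefore $O(k^{1-2\sigma})$. Stop the simulator, with output $0$, if it tries to read more than $k^{1-\sigma}$ signs. This happens with probability $o(1)$, and Lemma 4.4(c) completes the proof. ■

*Proof of Theorem 4.1.* Distinguishing the zero matrix from a matrix with a single, randomly placed row of ones shows that

$$(4.7)\qquad Q(n,m,\varepsilon)\ge n/3 .$$

We may thus assume that $m_0=\min\{m,\varepsilon^{-2}\}$ exceeds a large constant depending on $\eta$. Let $k$ be the largest power of $4$ with $k^{1+3\sigma}\le m_0$, and let $M=\lfloor n/((4h+6)k)\rfloor\ge1$. Divide the matrix of Lemma 4.5 by $k^{1/2+\sigma}$, and repeat rows and columns to make it $n\times m$. Note that $\varepsilon k^{1/2+\sigma}\le k^{-\sigma/2}\le\rho/4$.

Take the median of a constant number of runs of an optimal algorithm, so that the failure probability is at most $\rho/8$. Multiply the result by $k^{1/2+\sigma}$ and truncate it to $[-1,1]$. This gives an estimator $\hat F$ that reads $O(Q(n,m,\varepsilon))$ symbols. By Lemma 4.5, $\mathbb E_b|\hat F-F|\le\rho/2+o(1)$.

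By Lemma 4.4(a), the expectations of $\hat F$ under the two laws differ by at least $\rho-o(1)$. Lemma 4.6 now yields

$$Q(n,m,\varepsilon)\ge cMk^{2-8\sigma}\ge c'nk^{1-8\sigma}\ge c''n\,m_0^{1-11\sigma}.\qquad■$$

For deterministic algorithms we need a version of the quadratic lower bound in [11].

**Lemma 4.7** *A deterministic algorithm that finds $\operatorname{val}(A)$ to within $1/8$ for every $A\in[-1,1]^{n\times m}$ must, for some $A$, read at least $nm/16$ entries.*

*Proof.* By (4.7) we may assume $n,m\ge2$. Answer a new query with $+1$ if at least half of its column has already been read. Otherwise answer $-1$ if at least half of its row has been read, and $0$ if not. After at most $nm/16$ queries, the answers $-1$ lie in at most $n/8$ rows and the answers $+1$ in at most $m/8$ columns.

If all unread entries are $+1$, every column has average at least $1/3-1/8$, so the value is at least $5/24$. If they are all $-1$, every row has average at most $-1/3+2/8$, so the value is at most $-1/12$. These values differ by more than $1/4$. ■

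## 5 Proofs of the main results

Put $a(x,y)=\varphi(x,y)/(g(x)f(y))$. The substitution $q=f\mu/\langle\mu,f\rangle$ shows that

$$(5.1)\qquad\min(\mathrm{GC})=1/v,\qquad v:=\max_q\min_xa(x,q)\ge1/\kappa,$$

where $q$ ranges over the probability measures on $Y$. Moreover, $0\le a\le\kappa^2$, and $a$ is $2\kappa^3$-Lipschitz in each variable.

*Proof of Theorem 2.2.* (a) Choose $L$ so that $c\varepsilon<\theta=2^{-L}\le2c\varepsilon$, with $c$ small. For $0\le\ell\le L$, let $X_\ell$ and $Y_\ell$ be maximal sets with mutual distances greater than $2^{-\ell}$. Give each point of $X_\ell$, $\ell\ge1$, a parent in $X_{\ell-1}$ at distance at most $2^{1-\ell}$, and do the same in $Y$. For $(x,y)\in X_L\times Y_L$ with ancestors $x_\ell,y_\ell$, put

$$a_0=a(x_0,y_0),\qquad a_\ell(x,y)=a(x_\ell,y_\ell)-a(x_{\ell-1},y_{\ell-1}).$$

Then $a=\sum_\ell a_\ell$ and $|a_\ell|\le8\kappa^32^{-\ell}$. Apply Lemma 3.1 after rescaling.

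For any $\bar p$ and $\bar q$ we have $\min_Xa(\cdot,\bar q)\le v\le\max_Ya(\bar p,\cdot)$. By (3.1) and the Lipschitz property, with probability at least $9/10$ these three numbers and $\hat v$ lie within $C_1\theta$ of one another, where $C_1$ depends only on $\kappa$. In that case the measure

$$\mu(dy)=\frac{\bar q(dy)}{(\hat v-C_1\theta)f(y)}$$

satisfies (1.2). Its cost is at most $1/(v-2C_1\theta)$, which is at most $1/v+\varepsilon$ if $c$ is small enough.

Store each value of the data when it is first used. With $\delta=2^{-\ell}$, one row and one column of $a_\ell$ cost at most $4N^+(\delta)$ evaluations, and all of $a_\ell$ costs at most $2N^+(\delta)N^-(\delta)$. The expected cost of level $\ell$ is thus at most

$$4N^+(\delta)\min\{N^-(\delta),\delta^2T\}\le C(L+1)\,K(\theta)\log(2K(\theta)),$$

where we used $|X_L||Y_L|\le K(\theta)^2$. Evaluating $f$ on the support of $\bar q$ costs at most $K(\theta)$ more. Sum over $\ell$, and stop the algorithm if it exceeds ten times the resulting bound. Since $K(\theta)\le K(c\varepsilon)$, this proves (a).

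(b) Let $100\varepsilon\le\delta\le1$. Choose $n=N_Y(\delta)$ points $y_i$ and $m=N_X(\delta)$ points $x_j$ with mutual distances greater than $\delta$, and put

$$\chi_i(y)=\big(1-2d(y,y_i)/\delta\big)_+,\qquad\psi_j(x)=\big(1-2d(x,x_j)/\delta\big)_+ .$$

For $A\in[-1,1]^{n\times m}$, take $f=g=1$ and

$$(5.2)\qquad\varphi(x,y)=\frac12+\frac\delta{12}\Big[\sum_{i,j}A_{ij}\chi_i(y)\psi_j(x)+\sum_i\chi_i(y)-\sum_j\psi_j(x)\Big].$$

At most one $\chi_i$ and one $\psi_j$ are nonzero at any point. Hence $1/4\le\varphi\le3/4$, Assumption 2.1 holds, and one evaluation requires at most one entry of $A$.

The bracket in (5.2) is nondecreasing in the value of the active $\chi_i$ and nonincreasing in that of the active $\psi_j$. So each $y$ is dominated by some $y_i$ for the maximizer, and each $x$ by some $x_j$ for the minimizer. By the minimax theorem,

$$v=\frac12+\frac\delta{12}\operatorname{val}(A).$$

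The map $t\mapsto1/t$ is $1$-Lipschitz on $[1,\infty)$. By (5.1), an estimate of $\min(\mathrm{GC})$ to within $\varepsilon$ therefore gives $\operatorname{val}(A)$ to within $12\varepsilon/\delta\le1/8$.

We may assume $\eta<1$. Theorem 4.1, applied with $\eta/2$, gives

$$\mathcal R(\varepsilon)\ge c_\eta N^+(\delta)\min\Big\{N^-(\delta),\frac{\delta^2}{(12\varepsilon)^2}\Big\}^{1-\eta/2}\ge c_\eta\varepsilon^\eta N^+(\delta)\min\Big\{N^-(\delta),\frac{\delta^2}{(100\varepsilon)^2}\Big\}.$$

Taking the supremum over $\delta$ proves (b).

(c) For the lower bound, use (5.2) with $\delta=100\varepsilon$ and apply Lemma 4.7. For the upper bound, evaluate the data on the product of two maximal $c\varepsilon$-separated sets and solve the resulting finite game. Its value differs from $v$ by at most $4\kappa^3c\varepsilon$, which suffices by (5.1). ■

*Proof of Corollary 2.3.* (a) Substituting $\delta=\varepsilon^t$ in (2.1), we find that $K$ has exponent

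$$\max_{0\le t\le1}\big[td_1+\min\{td_2,\,2-2t\}\big]=\gamma(d_1,d_2).$$

Theorem 2.2 then gives both formulas.

To bound the number of operations, store the function $G$ of Lemma 3.1 as a sum of labels along the paths of the tree of nets. Give a node with label $G_\ell$ the weight $e^{-\tau G_\ell}$ times the total weight of its children, or just $e^{-\tau G_L}$ at level $L$. Keep the partial sums of the weights of the children of each node. A sample from $p$ is then obtained by $L$ binary searches.

An update at level $\ell$ changes weights only at levels $0,\dots,\ell$, so it costs $O((\ell+1)N^+(2^{-\ell}))$ operations. Treat $H$ in the same way. Up to logarithmic factors, the expected total is $\varepsilon^{-2}\sum_\ell4^{-\ell}N^+(2^{-\ell})$. For $d_1\ge2$ this is $\varepsilon^{-d_1+o(1)}$, and we may again stop at ten times the expected cost.

(b) Let $I_\ell a$ be the piecewise tensor product interpolant of degree $r-1$ on a grid of mesh $1/\lceil2^{\ell/r}\rceil$. Then $\|a-I_\ell a\|_\infty\le C2^{-\ell}$. Apply Lemma 3.1, on grids of mesh comparable to $\theta$, with $a_0=I_0a$ and $a_\ell=I_\ell a-I_{\ell-1}a$. A row or column of $a_\ell$ is determined by $O(2^{\ell D_1/r})$ evaluations, and the whole function by $O(2^{\ell(D_1+D_2)/r})$. The count in the proof of Theorem 2.2(a) gives the upper bound.

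For the lower bound, use in (5.2) smooth bumps with values in $[0,1]$ and maximum $1$, supported in disjoint cubes of side comparable to $\delta^{1/r}$. Replace $\delta/12$ by a sufficiently small multiple of $\delta$, so that the derivative bounds hold. The numbers of bumps in the two spaces are comparable to $\delta^{-D_1/r}$ and $\delta^{-D_2/r}$, and the proof of Theorem 2.2(b) applies. ■
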